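# Efficiency Bounds for Policy Learning via Local Retargeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a policy class contains an optimal policy, the training population can be reweighted, or retargeted, without changing the policy being sought. How well that policy can be learned, and which weights do best, has remained open because the problem is not regular. We answer these questions for linear policies with two actions when the treatment effect has smoothness $s>1$ at the decision boundary. We first characterize the local asymptotic minimax regret on any target population by a finite-dimensional concave program. The characterization is tight within a factor that depends only on $s$ and is below $1.72$ for $s=2$, whatever the dimension, covariate distribution, and overlap. We then find the exact efficiency bound for every linear contrast of the policy parameter. Both bounds are achieved by combining overlap weights with localization at the decision boundary. Finally, we show that no learner is efficient for all target populations: for designs of bounded kurtosis in dimension $d$, not knowing the target costs a factor of order $d^{2s/(2s+1)^2}$.

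*Keywords:* individualized treatment regimes, overlap, local asymptotic minimax, maximum score.

## 1 Introduction

Policy learning uses past data to choose a rule for assigning treatments. In observational data some treatments are rarely given to some individuals, and estimates of a rule's value are then noisy. Kallus (2021a) observed that if the policy class is well-specified, meaning that it contains an unconstrained optimum, then the same policy is optimal on every reweighting of the population. He proposed retargeting to the population whose value function is easiest to estimate.

An accurate value function is only a means to a good policy. Kallus (2021a, Section 5.3) left open how to characterize the efficiency of learning the optimal policy itself, for instance in a linear class, and how retargeting affects regret on the original population. Li et al. (2021) showed that retargeting can hurt by flattening the objective. Their correction for curvature, left unrestricted, collapses to a point mass on the decision boundary. Kallus (2021b) then asked whether slightly more smoothness would single out an optimal scheme. The obstacle is that the policy parameter is not regular, so the usual efficiency theory does not apply.

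In this paper we develop the missing theory and obtain three results.

1. **Minimax regret.** We determine the best regret any learner can achieve on any given target population, including the original one, within a factor that depends only on the smoothness (Theorem 3.1). Under a kurtosis condition the answer has a closed form (Corollary 3.3).
2. **An exact efficiency bound.** For each linear contrast of the policy parameter we find the exact local asymptotic minimax risk (Theorem 3.4). The quadratic form of the Fisher information is replaced by an $L^{2+1/s}$ norm.
3. **The target population matters.** In regular models one estimator is efficient for every target. Here this fails, and we find the exact order of the loss (Theorem 3.5).

Kallus's weights appear in all of the bounds, which hold against all learners. They are one of three ingredients of an optimal procedure. The others are the slope of the treatment effect and a bandwidth that varies with the individual or with the direction in parameter space. We need overlap only on enough of the decision boundary to determine it.

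### 1.1 Problem set up

We observe $n$ independent copies of $(X,A,Y)$, with $A\in\{-1,+1\}$ and $Y=Y(A)$. Outcomes are bounded, and $A$ is independent of each $Y(a)$ given $X$. Let $\mu(a\mid x)$ and $\sigma^2(a\mid x)$ be the conditional mean and variance of $Y(a)$. Let $\phi(a\mid x)$ be the propensity score and $\tau(x)=\mu(+\mid x)-\mu(-\mid x)$.

Write $X=(T,U)$, where $T$ is a bounded scalar and $U$ lies in a standard Borel space. For known bounded features $Z=z(U)\in\mathbb R^d$, the policies are
$$\pi_\theta(x)=\operatorname{sign}(t-\theta^\top z(u)).$$
A *learner* is a sequence of possibly randomized estimators $\hat\theta$.

Fix $s>1$ and set
$$m=\lceil s\rceil-1,\qquad \gamma=\frac1{2s+1},\qquad b_n=n^{-\gamma},\qquad r_n=b_n^s .$$
Our model consists of the laws for which there are $\theta$ and bounded functions $g_1,\dots,g_m$ such that, almost everywhere, with $v=t-\theta^\top z(u)$,
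$$v\,\tau(x)\ge0,\qquad \Big|\tau(x)-\sum_{q=1}^m g_q(u)v^q\Big|\le |v|^s. \tag{1}$$
The first condition is well-specification. The second is a Taylor expansion across the boundary, whose constant is set to one by the choice of units for $Y$. For $s=2$ it holds if $|\partial_t^2\tau|\le2$ and $\tau$ vanishes on the boundary. No smoothness in $u$ is assumed.

We study efficiency at a law $P_0$ with parameter $\theta_0$ and boundary points $x_0(u)=(\theta_0^\top z(u),u)$. Let $p(t\mid u)$ be the conditional density of $T$ and $p_0(u)$ its value at the boundary. Under $P_0$ define
$$w_0(u)=\Big(\sum_{a}\frac{\sigma^2(a\mid x_0(u))}{\phi(a\mid x_0(u))}\Big)^{-1},\qquad d\nu=w_0\,p_0\,dP_U,\qquad \zeta=g_1z,\qquad J=\int\zeta\zeta^\top d\nu .$$
Here $w_0$ is Kallus's retargeting weight, and it is zero where overlap fails. Thus $\nu$ is the retargeted population on the boundary.

**Assumption 1.** The following hold under $P_0$.

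1. The remainder in (1) is at most $L_0|v|^s$ with $L_0<1$, and $g_1$ is bounded below by a positive constant.
2. Within a fixed distance of the boundary, $\sigma^2$ is bounded away from zero.
3. The density $p$ is bounded. For almost every $u$, the functions $\phi$ and $\sigma^2$ are continuous in $t$ at $x_0(u)$. Near that point $p(\cdot\mid u)$ has $m-1$ derivatives, the last being Hölder of order $s-m$.
4. $J\succ0$.

This assumption is in force throughout. Let $\mathcal N_\epsilon$ contain the laws satisfying (1) that share with $P_0$ the law of $(X,A)$ and the bound on $Y$, and whose $\theta$, $g_q$, and conditional outcome laws are within $\epsilon$ of those of $P_0$. The distances are uniform in the covariates, with total variation for the outcome laws. We write $P_n\to P_0$ if $P_n\in\mathcal N_{\epsilon_n}$ with $\epsilon_n\to0$, and we let $\theta_n=\theta(P_n)$.

For a bounded loss $\ell$, the local asymptotic risk and its minimax value are
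$$\mathcal R(\hat\theta;\ell)=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\sup_{P\in\mathcal N_\epsilon}\mathbb E_P\,\ell\Big(\frac{\hat\theta-\theta(P)}{r_n}\Big),\qquad \mathcal R^*(\ell)=\inf_{\hat\theta}\mathcal R(\hat\theta;\ell).$$
Equivalently, $\mathcal R(\hat\theta;\ell)$ is the largest limiting risk along sequences $P_n\to P_0$. For $H\succ0$, let $\mathcal R(\hat\theta;H)$ be the limit as $Q\to\infty$ of the risk under the loss $\min(h^\top Hh,Q)$, and let $\mathcal R^*(H)=\inf_{\hat\theta}\mathcal R(\hat\theta;H)$.

These quadratic risks are regrets. Consider a target population with a bounded density ratio $w^*$ that is continuous in $t$. The original population has $w^*=1$. Let $V(\pi;w^*)=\mathbb E[w^*(X)\mu(\pi(X)\mid X)]$ and
$$H=\tfrac12\,\mathbb E\big[w^*(x_0(U))\,p_0(U)\,g_1(U)\,ZZ^\top\big]. \tag{2}$$

**Lemma 1.1.** *If $H\succ0$ and $P_n\to P_0$, then for every $Q$, uniformly in $h\in\mathbb R^d$,*
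$$\min\Big(r_n^{-2}\big\{V(\pi_{\theta_n};w^*)-V(\pi_{\theta_n+r_nh};w^*)\big\},\,Q\Big)\to\min(h^\top Hh,\,Q).$$

Thus $n^{-2s/(2s+1)}\mathcal R^*(H)$ is the local asymptotic minimax regret on the target population.

### 1.2 Related Literature

**Policy learning.** Kitagawa and Tetenov (2018) and Athey and Wager (2021) give worst-case regret bounds of order $n^{-1/2}$, and Luedtke and Chambaz (2020) obtain faster rates at a fixed law. Exact efficiency results are available when the decision depends on a regular parameter (Hirano and Porter, 2009; Bennett and Kallus, 2020). The weights $w_0$ go back to Crump et al. (2009), who used them for average effects.

**Maximum score.** Learning a linear policy is closely related to the binary response model of Manski (1975). There the semiparametric information is zero (Chamberlain, 1986) and direct maximization converges at rate $n^{-1/3}$ (Kim and Pollard, 1990). Horowitz (1992, 1993) showed that smoothing gives the rate $r_n$ and that this rate is optimal. Wu and Wang (2021) apply smoothing to treatment regimes. Feng et al. (2022) obtain rates in sparse high-dimensional models, and Chen and Gao (2025) obtain rates for general integrals over submanifolds. The exponent of $n$ in our results is therefore known. A change of weights typically leaves this exponent alone, so rates cannot tell which weights are best. To our knowledge, no sharp bound for contrasts was known in this model, nor any characterization of the risk that is uniform over designs and targets.

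**Minimax estimation of linear functionals.** The smoothness class in (1) is that of Legostaeva and Shiryaev (1971) and Sacks and Ylvisaker (1978). We draw on hardest subproblems and renormalization (Donoho and Liu, 1991; Donoho and Low, 1992), the van Trees inequality (Gill and Levit, 1995), and information bounds on the tradeoff between bias and variance (Low, 1995). For vector parameters, Juditsky and Nemirovski (2018) use a semidefinite relaxation and Gaussian priors to show that linear estimators are minimax within a logarithmic factor. Our regret bound follows that strategy, and a multiscale modification of the prior avoids the logarithm.

**Dependence on the target.** Ge et al. (2024) show that maximum likelihood is optimal under well-specified covariate shift in regular models, whatever the target. Armstrong and Kolesár (2021) show that optimal weights depend on the target parameter when moment conditions hold only approximately.

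## 2 Localizing the Retargeted Objective

Under well-specification the treatment effect vanishes along the whole boundary. Every weighting of the boundary therefore gives a valid estimating equation for $\theta$. Since we must use observations near the boundary, these equations are only approximately unbiased. In this section we describe the resulting problem and show that such equations capture all of its information.

### 2.1 The Limit Experiment

A *local parameter* is a pair $(h,F)$ with $h\in\mathbb R^d$ and
$$F(u,v)=\zeta(u)^\top h+\sum_{q=1}^mf_q(u)v^q+\beta(u,v),\qquad |\beta(u,v)|\le|v|^s, \tag{3}$$
where the $f_q$ are bounded. It is *compactly supported* if $F(u,v)=0$ whenever $|v|$ exceeds some constant. Here $h$ moves the boundary and $F$ is the accompanying change in the treatment effect.

Write $\langle k,F\rangle=\iint kF\,dv\,d\nu$, and let $\|\cdot\|$ be the corresponding norm. In the *limit experiment* we observe a Gaussian process $W$ indexed by $L^2(\nu\otimes dv)$, with $\mathbb EW(k)=\langle k,F\rangle$ and $\operatorname{Cov}(W(k_1),W(k_2))=\langle k_1,k_2\rangle$.

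**Lemma 2.1.** *For every learner $\hat\theta$ and matrix $M$, there is a randomized, possibly infinite, estimator $\hat h$ in the limit experiment such that*
$$\mathbb E_{h,F}\,\ell(\hat h-Mh)\le\mathcal R(\hat\theta;\ell\circ M)$$
*for every compactly supported $(h,F)$ and every continuous $\ell\ge0$ with a finite limit at infinity.*

### 2.2 Estimation by Local Retargeting

Call a set $\mathcal U'$ of values of $u$ *regular* if, on it, $w_0$ and $p_0$ are bounded away from zero and Assumption 1(3) holds uniformly. By Egorov's theorem, regular sets omit arbitrarily little of $\nu$.

Let $\tilde\theta,\tilde g_q,\tilde\mu,\tilde\phi$ be pilot estimates independent of the sample. Put $\tilde v_i=T_i-\tilde\theta^\top Z_i$, and form the doubly robust scores
$$\Gamma_i=\tilde\mu(+\mid X_i)-\tilde\mu(-\mid X_i)+A_i\frac{Y_i-\tilde\mu(A_i\mid X_i)}{\tilde\phi(A_i\mid X_i)} .$$
For a vector-valued kernel $k(u,v)$, the *locally retargeted* statistic is
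$$W_n(k)=r_n\sum_{i=1}^nw_0(U_i)\,k\Big(U_i,\frac{\tilde v_i}{b_n}\Big)\Big(\Gamma_i-\sum_{q=1}^m\tilde g_q(U_i)\tilde v_i^q\Big).$$

**Lemma 2.2.** *Let $k$ be bounded and supported on $\mathcal U'\times[-R,R]$, with $\mathcal U'$ regular. Let $P_n\to P_0$ and suppose that:*

1. *$h_n=(\tilde\theta-\theta_n)/r_n=O_p(1)$;*
2. *the $\tilde g_q$ are uniformly bounded and consistent in $L^2(\nu)$;*
3. *near the boundary over $\mathcal U'$, the functions $\tilde\mu$ and $1/\tilde\phi$ are uniformly bounded, the sup-norm errors of $\tilde\mu$ and $\tilde\phi$ are $o_p(1)$, and the product of these errors is $o_p(r_n)$.*

*Then there are local parameters $(h_n,F_n)$, determined by $P_n$ and the pilots, such that the conditional law of $W_n(k)-\langle k,F_n\rangle$ given the pilots converges in probability to $\mathcal N(0,\langle k,k^\top\rangle)$.*

*The same limit holds if $k$ is replaced by a uniformly bounded, $L^2$-consistent pilot estimate supported on the same set. Pilots satisfying conditions 1–3 can be built from $P_0$ and $\eta n$ further observations, for any $\eta>0$.*

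The simplest use of these statistics is the update $\hat\theta=\tilde\theta-r_nW_n(k)$. Call an $\mathbb R^d$-valued kernel *valid* if it is bounded, has bounded support in $v$, and satisfies
$$\langle k,\zeta^\top\rangle=I,\qquad \int k(u,v)\,v^q\,dv=0\quad\text{for all $u$ and }q=1,\dots,m .$$
Its variance plus worst-case squared bias is
$$\Psi_H(k)=\|H^{1/2}k\|^2+\max_{|e|=1}\Big(\iint|v|^s\,|e^\top H^{1/2}k|\,dv\,d\nu\Big)^2 .$$

**Lemma 2.3.** *For every valid $k$ and $\eta>0$ there is a locally retargeted learner with $\mathcal R(\hat\theta;H)\le(1+\eta)\Psi_H(k)$ for all $H\succ0$.*

## 3 Optimal Local Retargeting

### 3.1 Minimax Regret

For $S\succeq0$, let $E_S=\{S^{1/2}e:|e|\le1\}$. For $\Lambda\in\mathbb R^{d\times d}$, define
$$D(\Lambda,S)=\iint\operatorname{dist}^2\big(\Lambda\zeta(u),\,|v|^sE_S\big)\,dv\,d\nu(u),$$
where the distance is Euclidean and $v$ ranges over $\mathbb R$. Our bound is the value of the concave program
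$$\mathcal B(H)=\sup_{\Lambda,\;S\succ0}\Big\{2\operatorname{tr}(\Lambda H^{1/2})-\operatorname{tr}S-D(\Lambda,S)\Big\}.$$
Also set $\rho_s=1.01\sum_{j\ge0}(j+2)2^{-js}$ and $C_s=(\rho_s^2\cdot1.11^{2s})^\gamma$. Then $C_s<4$ for all $s>1$, and $C_2<1.72$.

**Theorem 3.1.** *For every $H\succ0$,*
$$C_s^{-1}\,\mathcal B(H)\le\mathcal R^*(H)\le\inf_{k\text{ valid}}\Psi_H(k)\le C_s'\,\mathcal B(H),$$
*where $C_s'$ depends only on $s$ and equals $1$ for $s\le2$.*

For twice-differentiable effects, then, no learner improves on the best linear update by a factor of $1.72$. This holds in every dimension and for every design, propensity score, and target population. In the proof, the kernel that best responds to $(\Lambda,S)$ is the residual of $\Lambda\zeta$ after projection onto $|v|^sE_S$. For $d=1$ and $s=2$ this is the Epanechnikov kernel.

The lower bound rests on the following inequality, which we also use in Section 3.3.

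**Lemma 3.2.** *For every $\Lambda$ and $S\succ0$ there is a prior on compactly supported local parameters with the following property. Let $M\in\mathbb R^{d\times d}$. If an estimator of $Mh$ in the limit experiment has prior-averaged total variance $\bar V<\infty$ and prior-averaged squared bias $\bar B^2<\infty$, then*
$$\operatorname{tr}(M\Lambda^\top)\le C_s^{1/2}\Big(\sqrt{\bar V\,D(\Lambda,S)}+\bar B\sqrt{\operatorname{tr}S}\Big).$$

Duality suggests a Gaussian prior, but that prior meets the infinitely many constraints in (3) only in mean square. Clipping $\beta$ directly can reveal, far from the boundary, components of $h$ that should be visible only close to it. We instead clip the increments of $\beta$ between dyadic distances from the boundary. This raises the information by at most 11%.

The program has a closed-form order of magnitude when the design is not heavy-tailed. Let $\omega$ be the total mass of $\nu$, and suppose that
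$$\omega\int(\zeta^\top h)^4\,d\nu\le\kappa\,(h^\top Jh)^2\qquad\text{for all }h. \tag{4}$$
Below, $\asymp$ hides positive constants that depend only on $s$ and $\kappa$.

**Corollary 3.3.** *Under (4), if $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $J^{-1}H$, then*
$$\mathcal R^*(H)\asymp\sum_{j=1}^d\Big(\frac\omega j\Big)^{1/(2s+1)}\lambda_j .$$

This is the counterpart of the regular formula $\operatorname{tr}(J^{-1}H)$. It is achieved by weighting individuals by $w_0g_1$ and using a bandwidth of order $b_n(j/\omega)^\gamma$ in the $j$th eigendirection. The factor $w_0$ accounts for variance, as Kallus proposed. The slope $g_1$ accounts for curvature, which was the concern of Li et al. (2021). The target population enters only through the directions and their bandwidths.

### 3.2 The Single-Contrast Case

For a contrast $c^\top\theta$, such as one coefficient or one individual's treatment threshold, the bound can be made exact. Define
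$$\sigma_*(c)=\max\Big\{c^\top h:\ \int|\zeta^\top h|^{2+1/s}\,d\nu\le1\Big\},$$
and let $h_c$ be the maximizer.

Let $\mathcal F$ consist of the functions $f=P+\beta$ on $\mathbb R$, where $P$ is a polynomial of degree at most $m$ and $|\beta(v)|\le|v|^s$. Let $\mathfrak r_s(\ell)$ be the minimax risk, over randomized estimators, for estimating $f(0)$ when $f\in\mathcal F$ is observed in standard white noise. This number depends only on $s$ and $\ell$.

**Theorem 3.4.** *Let $c\ne0$, and let $\ell\ge0$ be a bounded, continuous, nondecreasing function of the absolute value of its argument. Then*
$$\mathcal R^*\big(h\mapsto\ell(c^\top h/\sigma_*(c))\big)=\mathfrak r_s(\ell).$$

Thus $\sigma_*(c)$ plays exactly the role of the efficient standard deviation, simultaneously for all such losses. As $s\to\infty$ it tends to the familiar $(c^\top J^{-1}c)^{1/2}$. The efficient learner uses kernels of the form
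$$a(u)\,K\big(v/|a(u)|^{1/s}\big),\qquad a=\zeta^\top h_c ,$$
so that more influential individuals get wider windows.

This variation of the bandwidth matters. For a fixed shape $K$, consider instead a kernel $\psi(u)K(v/b)/b$ with $\int\psi\zeta\,d\nu=c$. After optimizing the overall bandwidth in both cases, its worst-case root mean squared error is that of the efficient form multiplied by
$$\|\psi\|_{L^2(\nu)}^{2s\gamma}\,\|\psi\|_{L^1(\nu)}^{\gamma}\big/\sigma_*(c).$$
Since $\sigma_*(c)=\int\psi a\,d\nu$, Hölder's inequality shows that this ratio exceeds one unless $|a|$ is constant on its support.

### 3.3 The Unknown-Target Case

Since the optimal policy is the same on every population, one may hope that a single learner is efficient on all of them. Kallus (2021b) argued along these lines that the test population need not enter the learning stage. This is correct for the exponent of $n$, but it fails for efficiency.

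**Theorem 3.5.** *Under (4),*
$$\inf_{\hat\theta}\ \sup_{H\succ0}\ \frac{\mathcal R(\hat\theta;H)}{\mathcal R^*(H)}\asymp d^{\,2s/(2s+1)^2}.$$

A narrow target requires small bias in its own direction. Serving every narrow target therefore requires small bias in all directions. By Lemma 3.2, this forces more variance than a broad target can tolerate.

The supremum can be realized by actual populations. Suppose $Z$ is uniform on the sphere and $w_0,p_0,g_1$ are constant. Then (4) holds with $\kappa=3$. The matrices (2), up to scale, form a convex cone that is dense in the positive semidefinite cone, so they include every $H\succ0$.

## 4 Discussion

### 4.1 Estimating the Weights

As usual in local minimax theory, the learners in our upper bounds may depend on $P_0$. Lemma 2.2 gives conditions under which their inputs can be estimated instead. An estimate of $w_0$ is absorbed into the kernel. On a fixed regular set, the kernel needs only to be consistent, provided its moments in $v$ vanish exactly. The product rate required of the outcome and propensity models is $o_p(r_n)$, which is slower than $n^{-1/2}$.

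### 4.2 The Binary Response Model

Our bounds also hold in Manski's model. Let $\tilde Y\in\{-1,+1\}$, and suppose $\tau(x)=\mathbb E[\tilde Y\mid X=x]$ satisfies (1). Attach an independent fair sign $A$ and set $Y(a)=a\tilde Y/2$. This is an instance of our problem with $w_0=1$. The laws constructed in the proof of Lemma 2.1 stay within this submodel, so the lower bounds carry over along with the upper bounds.

### 4.3 What Remains Open

The constant for regret is not exact, unlike the one for contrasts. Our constants are uniform in $d$, but the limit in $n$ is taken first. We treat two actions, and we take the smoothness order and constant as known. We do not address misspecified policy classes.

## 5 Conclusion

We characterized how efficiently a well-specified linear policy can be learned. The information lies in the retargeted population on the decision boundary, and locally retargeted doubly robust scores extract all of it. Overlap weighting is therefore part of an optimal procedure for regret on any population. The best way to localize, however, depends on the population where the policy will be used.

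## A Omitted Proofs

In asymptotic arguments we write $b=b_n$ and $r=r_n$, so that $nbr^2=1$ and $r=o(b)$. We fix a bounded even function $K_0$ supported on $[-1,1]$ with $\int K_0=1$ and $\int K_0(v)v^q\,dv=0$ for $q=1,\dots,m$.

### Proof of Lemma 1.1

The regret is the integral of $w^*|\tau|$ over the region between the two boundaries. Let $h_n\to h$ and substitute $t=\theta_n^\top z+rv$. By (1), $\tau/r\to g_1v$. Bounded convergence shows that the regret of $\theta_n+rh_n$, divided by $r^2$, tends to
$$\mathbb E\Big[w^*p_0g_1\int_0^{|h^\top Z|}v\,dv\Big]=h^\top Hh .$$
Hence the convergence is uniform on compact sets. Both functions of $h$ are nondecreasing along rays, and $h^\top Hh>Q+1$ on a large sphere. This extends the truncated statement to all $h$. ∎

### Proof of Lemma 2.1

*Treatment effects.* Let $v=t-\theta_0^\top z(u)$, and let $G(u,v)=\sum_qg_q(u)v^q$ and $\tau_0$ belong to $P_0$. Given a compactly supported $(h,F)$, put $\delta=rh^\top z(u)$ and
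$$\tau_n^F(x)=\begin{cases}G(u,v-\delta)+r\zeta(u)^\top h-rF\big(u,(v-\delta)/b\big),&|v|\le b\log n,\\ \tau_0(x),&\text{otherwise.}\end{cases}$$
We check (1), for large $n$, with $\theta_n=\theta_0+rh$ and $g_{n,q}=g_q-b^{s-q}f_q$. These coefficients converge uniformly to $g_q$.

Inside the window the remainder is $-r\beta(u,(v-\delta)/b)$, whose absolute value is at most $|v-\delta|^s$. The sign condition follows because $v-\delta=o(1)$ and $g_{n,1}$ is bounded below.

Outside the window, $v-\delta=(1+o(1))v$, so the sign condition is inherited from $\tau_0$. The remainder is at most $L_0|v|^s+Cr(1+|v/b|^m)$. Since $r=|v|^s|v/b|^{-s}$ and $m<s$, this is $(L_0+o(1))|v-\delta|^s$.

*Laws.* Let $\lambda_\pm(x)$ sum to one, with $\lambda_a(x)\propto\sigma^2(a\mid x)\phi(-a\mid x)$. Define
$$\chi(x,a,y)=a\,\lambda_a(x)\,\frac{y-\mu(a\mid x)}{\sigma^2(a\mid x)} .$$
This is bounded on the window, and direct calculation gives $\mathbb E[\chi^2\mid X=x]=(\sum_a\sigma^2(a\mid x)/\phi(a\mid x))^{-1}$.

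Multiply each conditional outcome law by $1+(\tau_n^F-\tau_0)\chi$, which is $1+o(1)$ uniformly. The mean of $Y(a)$ moves by $a\lambda_a(\tau_n^F-\tau_0)$. We obtain laws $P_n^F\to P_0$ with treatment effect $\tau_n^F$. Write $P_n^0$ for the law with $(h,F)=(0,0)$.

*Convergence of experiments.* We have $dP_n^F/dP_n^0=1+\Delta^F$, where
$$\Delta^F=\frac{(\tau_n^F-\tau_n^0)\chi}{1+(\tau_n^0-\tau_0)\chi}.$$
On the window, $\tau_n^F-\tau_n^0=-rF(u,(v-\delta)/b)+O(rb\log n)$, and off the window this difference is zero. So $\Delta^F=O(r)$ uniformly, and $\Delta^F$ has mean zero under $P_n^0$.

Rescale $v$ by $b$ and note that $\delta/b\to0$. Continuity of translation in $L^2$ and dominated convergence give $n\mathbb E[\Delta^F\Delta^{F'}]\to\langle F,F'\rangle$. By Lindeberg's theorem and a second-order expansion of the logarithm, the log likelihood ratios of the samples converge jointly to $W(F)-\|F\|^2/2$. The experiments therefore converge to the limit experiment.

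*Representation.* Take a countable family of compactly supported local parameters that is dense among them in $\mathbb R^d\times L^2$. Along a subsequence, $M(\hat\theta-\theta_0)/r$ converges in law under every member, in the one-point compactification of its range. We identify this compactification with a sphere.

If experiments converge to a dominated experiment, then any statistics that converge in law under every parameter have the limit laws of a single randomized statistic in that experiment (van der Vaart, 1998, Theorem 9.3). This gives $\hat h$ and the claimed inequality on the countable family. The left side is continuous in $(h,F)$, because $\ell$ is uniformly continuous and the law of $W$ is continuous in total variation. The inequality therefore holds for all compactly supported parameters. ∎

### Proof of Lemma 2.2

Condition on the pilots. On the support of the kernel, $\mathbb E[\Gamma\mid X]-\tau(X)$ is bounded by a multiple of the product of the nuisance errors. Its contribution to the mean of $W_n(k)$ is $nbr\,o_p(r)=o_p(1)$. Up to this error, the mean is
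$$\frac1r\iint k(u,v)\Big\{\tau(t,u)-\sum_q\tilde g_q(u)(bv)^q\Big\}\frac{p(t\mid u)}{p_0(u)}\,dv\,d\nu,\qquad t=\tilde\theta^\top z+bv .$$
The signed distance of $t$ from the true boundary is $bv+rh_n^\top z$. By (1), the term in braces equals
$$r\zeta^\top h_n+\sum_q(g_{n,q}-\tilde g_q)(bv)^q+r\beta_n(u,v)+o_p(r),\qquad|\beta_n|\le|v|^s,$$
uniformly on the support of $k$.

The density ratio is $1+o_p(1)$. It also equals a polynomial in $bv$ of degree $m-1$ with bounded coefficients, plus $O(b^{s-1})$. Its product with the middle sum is therefore a combination of $v,\dots,v^m$, plus $O(r)\max_q|g_{n,q}-\tilde g_q|$. By condition 2, the mean is $\langle k,F_n\rangle+o_p(1)$ for an $F_n$ of the form (3).

The conditional second moment of $\Gamma-\sum_q\tilde g_q\tilde v^q$ given $X$ tends to $1/w_0(U)$ uniformly on the support of the kernel. The squared means of the summands contribute $O(nr^2b^2)=o(1)$. Hence the covariance of $W_n(k)$ tends to $\langle k,k^\top\rangle$. The summands are $O(r)$, so Lindeberg's theorem applies. The same argument applies to an estimated kernel.

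It remains to construct pilots. Take $\tilde g_q,\tilde\mu,\tilde\phi$ from $P_0$, so that conditions 2 and 3 hold. Choose a regular $\mathcal U''$ with $J''=\int_{\mathcal U''}\zeta\zeta^\top d\nu\succ0$. Let $M_n(\theta)$ be the average, over the $\eta n$ further observations, of
$$1_{\mathcal U''}(U_i)\,w_0(U_i)\,\zeta(U_i)\,b^{-1}K_0\big((T_i-\theta^\top Z_i)/b\big)\,\Gamma_i .$$
Near the true boundary, $\tau p$ is a polynomial of degree $m$ in the signed distance, up to a remainder of order $s$. Since $K_0$ reproduces such polynomials,
$$\mathbb EM_n(\theta)=(J''+o(1))(\theta-\theta_n)+O\big(|\theta-\theta_n|^{\min(s,2)}+r\big).$$
So $|\mathbb EM_n(\theta)|\ge c_0|\theta-\theta_n|-Cr$ on a small fixed ball around $\theta_0$. Let $\tilde\theta$ minimize $|M_n|$ over the points of $r\mathbb Z^d$ in this ball.

Bernstein's inequality gives $\mathbb P(|M_n-\mathbb EM_n|>x)\le2d\,e^{-c_1x^2/r^2}$ for $0<x\le1$. Apply this with $x=c_0|\theta-\theta_n|/4$, and sum over the grid points with $|\theta-\theta_n|\ge Qr$. With probability tending to one as $Q\to\infty$, uniformly in large $n$, all of these points have $|M_n|\ge c_0Qr/2$, while the grid point nearest $\theta_n$ has a smaller value. Thus $\tilde\theta-\theta_n=O_p(r)$. ∎

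### Proof of Lemma 2.3

Suppose first that $k$ is supported on a regular set. Validity gives $\langle k,F_n\rangle=h_n+\langle k,\beta_n\rangle$. Hence
$$(\hat\theta-\theta_n)/r=-\langle k,\beta_n\rangle-\{W_n(k)-\langle k,F_n\rangle\}.$$
The second term of $\Psi_H(k)$ bounds $|H^{1/2}\langle k,\beta_n\rangle|^2$. By Lemma 2.2, every truncated quadratic risk is therefore asymptotically at most $\Psi_H(k)$. Setting aside a small fraction of the data for the pilots multiplies this bound by a factor arbitrarily close to one.

For general $k$, use $k'=\langle k1_{\mathcal U'},\zeta^\top\rangle^{-1}k1_{\mathcal U'}$, which is valid. As $\mathcal U'$ exhausts $\nu$, we have $\Psi_H(k'-k)=o(1)\operatorname{tr}H$. Also $\Psi_H(k)\ge c_0\operatorname{tr}H$ with $c_0>0$, because validity implies $\langle k,k^\top\rangle\succ0$. Since $\Psi_H^{1/2}$ is a norm, $\Psi_H(k')/\Psi_H(k)\to1$ uniformly in $H$. ∎

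### Proof of Lemma 3.2

*The Gaussian prior.* Let $\xi\sim\mathcal N(0,S^{-1})$. Fix $u$. Let $e(v)$ be the projection of $\Lambda\zeta$ onto $|v|^sE_S$, and let $\alpha(v)=\Lambda\zeta-e(v)$. Then $\|\alpha\|^2=D(\Lambda,S)$.

Work in an eigenbasis of $S$, with eigenvalues $S_i$. For $v\ne0$ we have $e_i(v)=(\Lambda\zeta)_iS_i/(S_i+t(v))$, where the Lagrange multiplier $t(v)\ge0$ is nonincreasing in $|v|$. So each coordinate of $e(v)$ moves monotonically from $0$ to $(\Lambda\zeta)_i$ as $|v|$ grows. The increments
$$\Delta_j=e(2^{-j}v)-e(2^{-j-1}v),\qquad j\ge0,$$
therefore sum to $e(v)$ and satisfy $\Delta_j\in2^{-js}|v|^sE_S$. In particular, $\Delta_j^\top\xi$ has standard deviation at most $2^{-js}|v|^s$.

*Clipping.* Let $\psi$ be smooth, with $\psi(x)=x$ on $[-1,1]$, $0\le\psi'\le1$, and $|\psi|\le1.01$. Put $a_j=(j+2)2^{-js}|v|^s$ and
$$F^\circ_\xi(u,v)=\zeta^\top\Lambda^\top\xi-\sum_{j\ge0}a_j\,\psi\big(\Delta_j^\top\xi/a_j\big),$$
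where the sum is zero at $v=0$. For every $\xi$, the sum is at most $\rho_s|v|^s$ in absolute value.

Call $j$ *clipped* if $|\Delta_j^\top\xi|>a_j$. This requires $j+2<|S^{1/2}\xi|$. For these finitely many $j$, we have $\Delta_j=0$ once $|v|$ is large, uniformly in $u$. For large $|v|$ no index is clipped, so $F_\xi^\circ=\alpha(v)^\top\xi=0$. Thus $F^\circ_\xi$ has compact support, locally uniformly in $\xi$.

*Information.* We have
$$\nabla_\xi F_\xi^\circ=\alpha(v)+\sum_j\big(1-\psi'(\Delta_j^\top\xi/a_j)\big)\Delta_j .$$
If no index is clipped, this equals $\alpha(v)$. If $j$ is the largest clipped index, then each coordinate lies between those of $\alpha(v)$ and $\alpha(2^{-j-1}v)$. With $N$ standard normal, it follows that
$$\mathbb E|\nabla_\xi F^\circ_\xi|^2\le|\alpha(v)|^2+\sum_{j\ge0}\mathbb P(|N|>j+2)\,|\alpha(2^{-j-1}v)|^2 .$$
Integrating over $(u,v)$ gives
$$\mathbb E\|\nabla_\xi F_\xi^\circ\|^2\le\Big(1+\sum_{j\ge0}2^{j+1}\,\mathbb P(|N|>j+2)\Big)D(\Lambda,S)\le1.11\,D(\Lambda,S).$$
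The gradient is bounded by $|\Lambda\zeta|$. By dominated convergence, $\xi\mapsto F_\xi^\circ$ is continuously differentiable in $L^2$.

*Rescaling.* Let $\lambda=C_s^{-1/2}$ and $\ell_0=(\lambda\rho_s)^{1/s}$, so that $1.11\lambda^2\ell_0=1$. Set
$$h_\xi=\lambda\Lambda^\top\xi,\qquad F_\xi(u,v)=\lambda F_\xi^\circ(u,v/\ell_0).$$
These are compactly supported local parameters, and $\mathbb E\|\nabla_\xi F_\xi\|^2\le D(\Lambda,S)$. They define our prior.

*The inequality.* Let $\hat y$ estimate $Mh$. By truncation and $L^2$ convergence we may assume that $\hat y$ is bounded. Its mean $\bar y(\xi)$ is then continuously differentiable, with $\partial_i\bar y_i=\operatorname{Cov}_\xi(\hat y_i,W(\partial_iF_\xi))$. By Cauchy–Schwarz,
$$\mathbb E\operatorname{div}\bar y\le\sqrt{\bar V\,D(\Lambda,S)} .$$
Gaussian integration by parts gives
$$\mathbb E\operatorname{div}\bar y-\lambda\operatorname{tr}(M\Lambda^\top)=\mathbb E\big[(S\xi)^\top(\bar y-Mh_\xi)\big]\ge-\bar B\sqrt{\operatorname{tr}S}.$$
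Combining the two displays proves the lemma. ∎

### Proof of Theorem 3.1

*Lower bound.* Let $\mathcal R(\hat\theta;H)<\infty$. Lemma 2.1 with $M=I$ and monotone convergence give a finite $\hat h$ such that
$$\mathbb E|H^{1/2}(\hat h-h)|^2\le\mathcal R(\hat\theta;H)$$
at all compactly supported parameters. Take $(\Lambda,S)$ with $\operatorname{tr}(\Lambda H^{1/2})\ge0$; other pairs give a negative objective. Apply Lemma 3.2 to $H^{1/2}\hat h$ and use Cauchy–Schwarz:
$$C_s\,\mathcal R(\hat\theta;H)\ge\frac{\{\operatorname{tr}(\Lambda H^{1/2})\}^2}{\operatorname{tr}S+D(\Lambda,S)}\ge2\operatorname{tr}(\Lambda H^{1/2})-\operatorname{tr}S-D(\Lambda,S).$$
This proves the first inequality of the theorem. The second is Lemma 2.3. Since $J^{-1}\zeta K_0$ is valid, they also show that $\mathcal B(H)<\infty$.

*Duality.* Let $\mathcal K$ be the space of bounded $\mathbb R^d$-valued kernels that are even and have bounded support in $v$. Let $\mathcal K_H=\{k\in\mathcal K:\langle k,\zeta^\top\rangle=H^{1/2}\}$. Define
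$$L(k,S)=\|k\|^2+2\iint|v|^s(k^\top Sk)^{1/2}\,dv\,d\nu-\operatorname{tr}S .$$
This is convex in $k$, and concave and continuous in $S\succeq0$.

Fix $S$. The map $M\mapsto\inf\{L(k,S):k\in\mathcal K,\ \langle k,\zeta^\top\rangle=M\}$ is convex, and it is finite everywhere because $J\succ0$. Let $2\Lambda$ be a subgradient at $H^{1/2}$. Then
$$\inf_{k\in\mathcal K_H}L(k,S)=2\operatorname{tr}(\Lambda H^{1/2})+\inf_{k\in\mathcal K}\Big\{L(k,S)-2\iint k^\top\Lambda\zeta\,dv\,d\nu\Big\}.$$
Let $e$ be the projection of $\Lambda\zeta$ onto $|v|^sE_S$, and let $\alpha=\Lambda\zeta-e$. The characterization of projections onto convex sets gives $|v|^s(\alpha^\top S\alpha)^{1/2}=\alpha^\top e$. Substitute $k=\alpha1\{|v|\le R\}$ and let $R\to\infty$ to obtain
$$\inf_{k\in\mathcal K_H}L(k,S)\le2\operatorname{tr}(\Lambda H^{1/2})-\operatorname{tr}S-D(\Lambda,S)\le\mathcal B(H).$$
For singular $S$, the last step uses $D(\Lambda,S)\ge D(\Lambda,S+\eta I)$ with $\eta\downarrow0$.

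Now fix $\eta>0$ and $Q>\mathcal B(H)+\eta$. For a convex-concave function that is continuous in a concave variable ranging over a compact convex set, infimum and maximum may be exchanged (Fan, 1953). So some $k\in\mathcal K_H$ satisfies $L(k,S)\le\mathcal B(H)+\eta$ whenever $\operatorname{tr}S\le Q$.

For a unit vector $e$, let $B_e=\iint|v|^s|e^\top k|\,dv\,d\nu$. Taking $S=Qee^\top$ shows that $B_e^2<Q$. Taking $S=B_e^2ee^\top$ then gives $\|k\|^2+B_e^2\le\mathcal B(H)+\eta$. Hence $\Psi_H(H^{-1/2}k)\le\mathcal B(H)+\eta$.

*Validity.* If $s\le2$, then $m=1$ and the even kernel $H^{-1/2}k$ is valid. Otherwise choose a bounded $K$ on $[1,2]$ with $\int K(x)x^q\,dx=1\{q=0\}$ for $0\le q\le m$, and set
$$k^\sharp(u,v)=\int_1^2K(x)\,k(u,v/x)\,\frac{dx}x .$$
Then $H^{-1/2}k^\sharp$ is valid. By Minkowski's inequality, $\|k^\sharp\|\le\|K\|_1\|k\|$, and each $B_e$ grows by a factor of at most $2^s\|K\|_1$. So $C_s'=4^s\|K\|_1^2$ suffices. ∎

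### Proof of Corollary 3.3

A linear change of features leaves $\mathcal R^*$ and the $\lambda_j$ unchanged. We may therefore take $J=I$ and $H=\operatorname{diag}(\lambda_j)$. Put $x_j=(\omega/j)^\gamma$ and $\Sigma=\sum_j\lambda_jx_j$. Note that $2s\gamma=1-\gamma$.

*Upper bound.* For $2^i\le j<2^{i+1}$, let $k_j(u,v)=\zeta_j(u)K_0(v/t_i)/t_i$ with $t_i=1/x_{2^i}$. This kernel is valid, and its variance term is at most $C\Sigma$.

In block $i$, the bias of coordinate $j$ is $\int\zeta_j\bar\beta_i\,d\nu$, where $\bar\beta_i(u)=\int K_0(v)\beta(u,t_iv)\,dv$ satisfies $|\bar\beta_i|\le Ct_i^s$. By Bessel's inequality, the squared biases in the block sum to at most $C\omega t_i^{2s}=C2^ix_{2^i}$. The bias term of $\Psi_H$ is thus at most $C\sum_i2^i\lambda_{2^i}x_{2^i}$. This is at most $2C\Sigma$, because $\lambda_jx_j$ is nonincreasing. Now apply Lemma 2.3.

*Lower bound.* Take $\Lambda=\operatorname{diag}(\lambda_j^{1/2}x_j)$ and $S=\operatorname{diag}(\lambda_jx_j)$, so that $\operatorname{tr}(\Lambda H^{1/2})=\operatorname{tr}S=\Sigma$. Let $N_j=\sum_{i\le j}x_i\zeta_i^2$. Keeping the coordinates of $\Lambda\zeta$ with $N_j\le|v|^{2s}$ and setting the rest to zero gives a point of $|v|^sE_S$. Therefore
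$$D(\Lambda,S)\le2\sum_j\lambda_jx_j^2\int\zeta_j^2N_j^{1/(2s)}\,d\nu .$$
By (4) and Cauchy–Schwarz, $\int\zeta_i^2\zeta_j^2\,d\nu\le\kappa/\omega$. Jensen's inequality for the probability measure $\zeta_j^2\,d\nu$ bounds the last integral by
$$\Big(\frac\kappa\omega\sum_{i\le j}x_i\Big)^{1/(2s)}\le\frac C{x_j}.$$
So $D(\Lambda,S)\le C\Sigma$. The ratio bound in the proof of Theorem 3.1 gives $C_s\mathcal R^*(H)\ge\Sigma/(1+C)$. ∎

### Proof of Theorem 3.4

*Step 1: the one-dimensional problem.* Let $\mathfrak r_c\le\mathfrak r_s(\ell)$ be the minimax risk over the compactly supported members of $\mathcal F$. We show that, for any $\eta>0$, some rule has risk at most $\mathfrak r_c+C\eta$ on all of $\mathcal F$ and uses only finitely many integrals of the data against bounded, compactly supported functions. In particular, $\mathfrak r_c=\mathfrak r_s(\ell)$.

Start with a rule whose risk is at most $\mathfrak r_c+\eta$ on the compactly supported members. Consider first $f=P+\beta$ where the coefficients of $P$ lie in $[-Q,Q]$. Choose $R$ so that $|P(v)|\le|v|^s$ for all such $P$ and all $|v|>R$. Partition $[-R,R]$ into intervals $I_j$, and let $\Pi$ be the orthogonal projection onto the span of the functions $|v|^s1_{I_j}$.

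We have $|\Pi\beta|\le|v|^s$. So $f^\flat=(P+\Pi\beta)1_{[-R,R]}$ is a compactly supported member of $\mathcal F$ with $f^\flat(0)=f(0)$. For a fine partition,
$$\|\Pi f-f^\flat\|_2=\|\Pi P-P1_{[-R,R]}\|_2\le\eta$$
for all these $P$. From the projected data and independent noise we can simulate white noise with drift $\Pi f$. Its law is within $\eta$ in total variation of the law with drift $f^\flat$. This gives a rule with risk at most $\mathfrak r_c+C\eta$ when the coefficients lie in $[-Q,Q]$, where $C$ depends only on $\ell$.

For general $f$, let $\hat P$ be the least squares polynomial of degree $m$ fitted to the data on $[-1,1]$. The coefficients of $\hat P-P$ have second moments bounded uniformly over $\mathcal F$. Draw an independent polynomial $P_1$ with coefficients uniform on $[-Q,Q]^{m+1}$. Add $P_1-\hat P$ to the drift of the data, apply the previous rule, and add $\hat P(0)-P_1(0)$ to the result.

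The error is that of the previous rule at the polynomial $P_1-(\hat P-P)$. Given the noise, this polynomial is uniform on a shifted cube. Its joint law with the noise is therefore within $O(1/Q)$ in total variation of that of $P_1$. Choosing $Q$ large at the outset proves the claim. Let $K_1,\dots,K_N$ be an orthonormal basis for the functions that this rule uses.

*Step 2: an isometry.* Write $\sigma_*=\sigma_*(c)$ and $a=\zeta^\top h_c$. The optimality conditions for $h_c$ are
$$\int|a|^{2+1/s}\,d\nu=1,\qquad\int a|a|^{1/s}\zeta\,d\nu=c/\sigma_* . \tag{5}$$
Define $(\mathcal Tf)(u,v)=a(u)f(v/|a(u)|^{1/s})$, with value zero where $a=0$. By (5), $\mathcal T$ is an isometry from $L^2(\mathbb R)$ into $L^2(\nu\otimes dv)$. Its adjoint is
$$(\mathcal T^*F)(v)=\int a|a|^{1/s}F\big(u,|a|^{1/s}v\big)\,d\nu .$$
Both maps respect the parameter spaces:

- If $f\in\mathcal F$, then $(f(0)h_c,\mathcal Tf)$ is a local parameter. Indeed, $|a\beta(v/|a|^{1/s})|\le|v|^s$, and the coefficients of $v^q$ are bounded because $q<s$.
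- If $(h,F)$ is a local parameter, then $\mathcal T^*F\in\mathcal F$ and $(\mathcal T^*F)(0)=c^\top h/\sigma_*$. Indeed, the remainder is at most $|v|^s\int|a|^{2+1/s}d\nu=|v|^s$, and (5) gives the value at zero.

*Step 3: lower bound.* Apply Lemma 2.1 with $M=c^\top/\sigma_*$. Restrict to the parameters $(f(0)h_c,\mathcal Tf)$ with $f$ compactly supported, for which $Mh=f(0)$. In this subfamily $W\circ\mathcal T$ is sufficient, and it is standard white noise with drift $f$. So every learner has risk at least $\mathfrak r_c=\mathfrak r_s(\ell)$.

*Step 4: upper bound.* Carry out Step 2 with $\nu$ restricted to a regular set $\mathcal U'$, setting $a=0$ outside it, and call the resulting scale $\sigma_*'$. As $\mathcal U'$ exhausts $\nu$, we have $\sigma_*'\to\sigma_*$.

By Lemma 2.2, the vector $(W_n(\mathcal TK_j))_{j\le N}$ equals $(\int K_jf_n)_{j\le N}$ plus asymptotically standard normal noise. Here $f_n=\mathcal T^*F_n\in\mathcal F$ and $f_n(0)=c^\top h_n/\sigma_*'$. Add independent $\mathcal N(0,\eta_1^2I)$ noise. By Scheffé's lemma, the total noise then converges in total variation to $\mathcal N(0,(1+\eta_1^2)I)$. For small $\eta_1$ this law is within $\eta$ of $\mathcal N(0,I)$.

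Apply the rule of Step 1 to obtain an estimate $\hat f$ of $f_n(0)$, and choose $\hat\theta$ with $c^\top\hat\theta=c^\top\tilde\theta-r\sigma_*'\hat f$. Then
$$\frac{c^\top(\hat\theta-\theta_n)}{r\sigma_*'}=f_n(0)-\hat f,$$
whose limiting risk is at most $\mathfrak r_s(\ell)+C\eta$. Replacing $\sigma_*'$ by $\sigma_*$ and accounting for the pilot sample rescale the error by a factor arbitrarily close to one. Since $\sup_x|\ell(tx)-\ell(x)|\to0$ as $t\to1$, the theorem follows. ∎

### Proof of Theorem 3.5

Take coordinates with $J=I$. The constants below depend only on $s$ and $\kappa$.

*Upper bound.* Use $k(u,v)=\zeta(u)K_0(v/t)/t$ with $t=x\omega^{-\gamma}$. As in the proof of Corollary 3.3, Bessel's inequality gives
$$\Psi_H(k)\le C\omega^\gamma\big(x^{-1}\operatorname{tr}H+x^{2s}\lambda_1\big).$$
By the same corollary, $\mathcal R^*(H)\ge c_0\,\omega^\gamma\max(\lambda_1,d^{-\gamma}\operatorname{tr}H)$. The ratio is thus at most $C(d^\gamma/x+x^{2s})$ for every $H$. Choose $x=d^{\gamma^2}$ and apply Lemma 2.3 to get the bound $Cd^{2s\gamma^2}$.

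*Lower bound.* Suppose $\mathcal R(\hat\theta;H)\le\varrho\,\mathcal R^*(H)$ for all $H\succ0$. Let $\hat h$ be given by Lemma 2.1 with $M=I$. Apply Corollary 3.3 with $H=I$, and then with $H=ee^\top+I/d$ for every unit vector $e$. At every compactly supported parameter, the total variance and the squared norm of the bias of $\hat h$ are then at most
$$V_0=C\varrho\,\omega^\gamma d^{1-\gamma}\qquad\text{and}\qquad B_0^2=C\varrho\,\omega^\gamma .$$

Apply Lemma 3.2 with $M=\Lambda=I$ and $S=xI$, where $x=d/(4C_sB_0^2)$. Its bias term is at most $d/2$, so $d^2\le4C_sV_0\,D(I,xI)$. By Jensen's inequality and (4),
$$D(I,xI)\le2x^{-1/(2s)}\int|\zeta|^{2+1/s}\,d\nu\le2d\Big(\frac{\kappa d}{\omega x}\Big)^{1/(2s)}\le Cd\,\omega^{-\gamma}\varrho^{1/(2s)} .$$
Hence $d^\gamma\le C\varrho^{1+1/(2s)}$. That is, $\varrho\ge c_0\,d^{2s\gamma^2}$. ∎
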